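\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Ab}{\mathbf A}\newcommand{\Bb}{\mathbf B}
\newcommand{\Db}{\mathbf D}\newcommand{\Gb}{\mathbf G}
\newcommand{\Hb}{\mathbf H}\newcommand{\Ib}{\mathbf I}
\newcommand{\Mb}{\mathbf M}\newcommand{\Ob}{\mathbf O}
\newcommand{\Pb}{\mathbf P}\newcommand{\Qb}{\mathbf Q}
\newcommand{\Ub}{\mathbf U}\newcommand{\Vb}{\mathbf V}
\newcommand{\Wb}{\mathbf W}\newcommand{\Xb}{\mathbf X}
\newcommand{\Zb}{\mathbf Z}\newcommand{\Lam}{\mathbf\Lambda}
\newcommand{\ab}{\mathbf a}\newcommand{\gb}{\mathbf g}
\newcommand{\vb}{\mathbf v}\newcommand{\wb}{\mathbf w}
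\newcommand{\yb}{\mathbf y}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ts}{{\mathsf T}}\newcommand{\ve}{\varepsilon}
\newcommand{\demb}{\delta_{\mathrm{emb}}}
\newcommand{\dcost}{\delta_{\mathrm{cost}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\allowdisplaybreaks

\title{Projection-Cost Preservation via\\ Subspace Embeddings in Dimension $k+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that every oblivious subspace embedding for dimension $k+1$
preserves the costs of all rank-$k$ projections of an arbitrary matrix, with
\emph{exactly the same distortion}. The failure probability grows by a factor of
at most $1/\PP(|g|>1)=3.15\ldots$, where $g$ is a standard Gaussian, and this
factor is optimal. For data-dependent sketches, we control all projection costs
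by the roots of one polynomial of degree at most $k+1$. This yields the matrix
Chernoff bound of dimension $k+1$ for row sampling. It also yields an online
algorithm that keeps $O(k\ve^{-2}\log n)$ of the $n$ input rows when the online
condition number is polynomial. The latter bound is optimal in general and
improves on $O(k\ve^{-2}\log^3 n)$.
\end{abstract}

{\small
\emph{Keywords:} Projection-cost preservation, Subspace embeddings, Gaussian
quadratic forms, Real-rooted polynomials, Online row sampling

\emph{Mathematics Subject Classification:} 15A45, 60E15, 65F55, 68W20, 68W27
}

\section{Introduction}

Principal component analysis and $k$-means clustering both minimize the
\emph{projection cost} $\|\Ab-\Ab\Pb\|_F^2$ of a matrix $\Ab\in\R^{n\times d}$
over a set of rank-$k$ orthogonal projections $\Pb$. A sketch $\Wb\Ab$ that
approximates all these costs can stand in for $\Ab$ in every such
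problem~\cite{CEMMP}. Following Chowdhury, Yang, and Drineas~\cite{CYD}, we write
$\Ib-\Pb=\Xb\Xb^\ts$, so that the cost becomes $\|\Ab\Xb\|_F^2$. We will compare
two guarantees, keeping the lower and upper distortions separate.

\begin{definition}\label{def:main}
Let $\Wb\in\R^{s\times n}$, $1\le k<d$, and $0\le a<b\le\infty$. We say that
$\Wb$ \emph{preserves the rank-$k$ costs of $\Ab$ within $[a,b]$} if
\begin{equation}\label{eq:pcp}
a\|\Ab\Xb\|_F^2\le\|\Wb\Ab\Xb\|_F^2\le b\|\Ab\Xb\|_F^2
\end{equation}
for all $\Xb\in\R^{d\times(d-k)}$ with $\Xb^\ts\Xb=\Ib$. We say that $\Wb$
\emph{embeds} a subspace $L\subseteq\R^n$ \emph{within $[a,b]$} if
$a\|\yb\|_2^2\le\|\Wb\yb\|_2^2\le b\|\yb\|_2^2$ for all $\yb\in L$. When
$b=\infty$, the upper bounds are omitted. \emph{Error $\ve$} refers to the
interval $[1-\ve,1+\ve]$, with $\ve\in(0,1)$.
\end{definition}

If $d=k+1$, then $\Xb$ is a unit vector and eqn.~\eqref{eq:pcp} says that $\Wb$
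embeds the range of $\Ab$. For larger $d$, more seems to be needed. The
structural theorem of~\cite{CYD} asks for an embedding of the leading singular
directions, together with three conditions on the rest of the matrix, and the
errors from the four conditions add up. We ask whether this extra difficulty is
real:
\begin{quote}
\emph{Is preserving the rank-$k$ costs of an arbitrary matrix any harder than
embedding a subspace of dimension $k+1$?}
\end{quote}

For oblivious sketches, our main result (Theorem~\ref{thm:oblivious}) says that
it is not. The two properties are equivalent for every distribution of $\Wb$,
with the same interval $[a,b]$. The failure probabilities differ by at most a
universal factor, which we determine exactly. No independence, isotropy, or
moment assumption is involved. In particular, this gives a necessary and
sufficient condition of the kind sought in~\cite{CYD}, for oblivious sketches and
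the Frobenius norm.

For row sampling, we show that the standard guarantees in dimension $k+1$ extend
to matrices of any rank. Independent sampling obeys the matrix Chernoff bound of
dimension $k+1$, constants included (Theorem~\ref{thm:sampling}). Online
sampling needs only one logarithmic factor beyond $k/\ve^2$, and this factor
cannot be avoided (Theorem~\ref{thm:online}).

All of these results come from testing $\Wb$ on the random subspace
$\range(\Ab\Gb)$, where $\Gb$ is a Gaussian matrix with $k+1$ columns.
Section~\ref{sec:structural} turns this test into two structural results, and
Section~\ref{sec:satisfy} applies them.

\subsection{Related Work}

Projection-cost preservation was developed by Cohen et al.~\cite{CEMMP}, and
ridge leverage score sampling was analyzed in~\cite{CMM}. These analyses were
unified in~\cite{CYD} and surveyed in~\cite{MM}. All of them split $\Ab$ into a
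head and a tail, and lose constant factors in $\ve$. Closest in spirit to
Theorem~\ref{thm:oblivious} are the work of Cohen, Nelson, and
Woodruff~\cite{CNW}, which derives spectral-norm matrix multiplication from
embedding hypotheses in dimension $O(k)$, and Lemma~6 of~\cite{MM}, which derives
cost preservation from two Johnson--Lindenstrauss moment properties. We are not
aware of an earlier reduction that uses only the embedding property and leaves
the distortion unchanged.

Passing from vectors to Frobenius norms by Gaussian averaging is classical. He,
Luo, Nie, and Zhang~\cite{HLNZ} showed that an indefinite Gaussian quadratic form
reaches its mean with probability bounded away from zero. That fact would give
our reduction with a worse factor. To obtain the optimal factor we adapt a
variational method based on unimodality, used by Sz\'ekely and
Bakirov~\cite{SB} for positive forms.

Our second structural result rests on G\aa rding's theory of hyperbolic
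polynomials~\cite{Garding}. The facts we need about sums of principal minors are
standard in that theory (see also~\cite{BDSS}), and we reprove them. Concentration
and sparsification in general hyperbolicity cones are studied
in~\cite{SZ,Saunderson}. The sampling scores that arise here are the marginals of
volume sampling~\cite{DRVW}.

In the online model, Braverman et al.~\cite{BDM} keep
$O(k\ve^{-2}\log n\log^2\kappa)$ rows, where $\kappa$ is an online condition
number. This is also the online bound quoted in the recent work~\cite{WWXZ}, whose
own streaming algorithm uses less space but may discard rows that it has kept. Our
algorithm is the online barrier method of Cohen, Musco, and Pachocki~\cite{CMP}
for subspace embeddings, which builds on~\cite{BSS}, with the determinant
replaced by a sum of principal minors.

\section{Notation}\label{sec:notation}

Throughout, $\Ab\ne\mathbf 0$ has rank $r$, rows $\ab_1^\ts,\dots,\ab_n^\ts$, and
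thin SVD $\Ub\diag(\sigma_1,\dots,\sigma_r)\Vb^\ts$, with
$\sigma_1\ge\dots\ge\sigma_r$. We put $\Mb=\Ab^\ts\Ab$ and $m=\min\{k+1,r\}$. The
columns of $\Xb_\perp\in\R^{d\times k}$ complete those of $\Xb$ to an orthonormal
basis. Gaussian vectors and matrices have independent $N(0,1)$ entries, and
\[
c_*=\PP(g^2>1)=0.3173\ldots,\qquad g\sim N(0,1).
\]
For a square matrix $\Hb$, let $e_q(\Hb)$ be the sum of its $q\times q$ principal
minors, with $e_0=1$. This is the $q$-th elementary symmetric polynomial of the
eigenvalues, and we use the same symbol for a list of numbers. If $\yb$ is a unit
vector and $\Qb=\Ib-\yb\yb^\ts$, then expanding in an orthonormal basis that
contains $\yb$ gives
\begin{equation}\label{eq:affine}
e_q(\Hb+t\yb\yb^\ts)=e_q(\Hb)+t\,e_{q-1}(\Qb\Hb\Qb).
\end{equation}

We will use the \emph{Gauss--Lucas theorem}, by which the roots of the derivative
of a nonconstant polynomial lie in the convex hull of its roots, and the
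\emph{Golden--Thompson inequality} $\tr e^{\Bb+\Db}\le\tr(e^{\Bb}e^{\Db})$ for
symmetric matrices. We also need a special case of Yamazato's theorem that
self-decomposable laws are unimodal. It applies because gamma laws are
self-decomposable, and this class is closed under real scalings and independent
sums.

\begin{proposition}[\cite{Yamazato}]\label{prop:unimodal}
For every nonzero $\wb\in\R^N$ and Gaussian $\gb\in\R^N$, the variable
$\sum_iw_ig_i^2$ has a density that is nondecreasing to the left of some point
and nonincreasing to its right.
\end{proposition}

\section{Our Structural Results}\label{sec:structural}

In this section $\Ab$ and $\Wb$ are fixed. Each of the two theorems deduces cost
preservation from a single condition.

\subsection{A Random Subspace}

\begin{theorem}\label{thm:test}
Let $\Gb\in\R^{d\times(k+1)}$ be Gaussian, and assume that
\begin{equation}\label{eq:test}
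\PP_{\Gb}\big(\Wb\text{ does not embed }\range(\Ab\Gb)\text{ within }[a,b]\big)<c_*.
\end{equation}
Then $\Wb$ preserves the rank-$k$ costs of $\Ab$ within $[a,b]$.
\end{theorem}

Two features of the statement matter later. First, the hypothesis and the
conclusion have the same interval. Second, the law of the test subspace depends
on neither $\Wb$ nor $\Xb$, although the conclusion covers every $\Xb$. The reason
is that a $(k+1)$-dimensional subspace of $\R^d$ always meets the range of $\Xb$
in at least a line. The following lemma shows that a violation of
eqn.~\eqref{eq:pcp} is visible on that line with probability at least $c_*$.

\begin{lemma}\label{lem:quad}
If $\Hb\in\R^{N\times N}$ is symmetric with $\tr\Hb>0$, and $\gb\in\R^N$ is
Gaussian, then $\PP(\gb^\ts\Hb\gb>0)\ge c_*$.
\end{lemma}

\begin{proof}
The claim is trivial for multiples of the identity. Otherwise, subtract
$(\tr\Hb/N)\Ib$ and diagonalize. It then suffices to prove that
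\[
p(\wb):=\PP(S>0)\ge c_*,\qquad S=\sum_{i=1}^Nw_ig_i^2,
\]
for all $\wb\ne\mathbf 0$ with $\sum_iw_i=0$. On this set $p$ is continuous and
invariant under positive scaling, so it has a minimizer $\wb$. We use induction
on $N\ge2$. If some $w_i$ vanishes, which is impossible for $N=2$, the induction
hypothesis applies. We therefore assume that no $w_i$ vanishes, and show that
exactly one is positive.

\paragraph{The first-order condition.}
Let $Y\sim\chi^2_2$ be independent of $S$. For $u\ne0$, the density of $S+uY$ is
continuous and at most $1/(2|u|)$. Its value at zero is
\[
h_{\wb}(u)=\frac1{2|u|}\,\E\Big[e^{S/(2u)}\,\mathbf 1\{S/u<0\}\Big].
\]
By dominated convergence, $h_{\wb}(u)$ and its derivative $h_{\wb}'(u)$ in $u$ are
jointly continuous in $(\wb,u)$. Multiplying the $\chi^2_1$ density by its
argument gives the $\chi^2_3$ density. Hence, for smooth $\psi$ with bounded
derivative,
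\[
\frac{\partial}{\partial w_i}\E\,\psi(S)=\E\big[g_i^2\psi'(S)\big]=\E\,\psi'(S+w_iY).
\]
Integrate this identity over a short interval in $w_i$, and let $\psi$ run
through mollifications of the unit step. We obtain
$\partial p/\partial w_i=h_{\wb}(w_i)$. At the minimizer, there is consequently a
number $c$ such that
\begin{equation}\label{eq:lagrange}
h_{\wb}(w_i)=c\qquad\text{for all }i.
\end{equation}
Here $c>0$, because $S$ takes both signs with positive probability.

\paragraph{Using unimodality.}
Let $f$ be the density of $S$ from Proposition~\ref{prop:unimodal}, and put
$\varphi(y)=f(-y)-c$. Then
\[
h_{\wb}(u)-c=\frac1{2|u|}\int_{y/u>0}\varphi(y)\,e^{-y/(2u)}\,dy.
\]
By eqn.~\eqref{eq:lagrange}, this vanishes for some positive $u$ and for some
negative $u$. Since $\varphi(y)\to-c$ as $|y|\to\infty$, the function $\varphi$
must be positive somewhere on each open half-line. The set $\{\varphi>0\}$ is a
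bounded interval, so there is $y_0>0$ with $\varphi>0$ on $(0,y_0)$ and
$\varphi\le0$ on $(y_0,\infty)$. For $u>0$ and $\theta=1/(2u)$, write
\[
h_{\wb}(u)-c=\theta e^{-\theta y_0}J(\theta),\qquad
J(\theta)=\int_0^\infty\varphi(y)\,e^{\theta(y_0-y)}\,dy.
\]
The sign pattern of $\varphi$ gives $J'(\theta)>0$ for all $\theta>0$. Thus
$h_{\wb}(u)=c$ has a unique positive solution $u$, and $h_{\wb}'(u)<0$ there. All
positive coordinates of $\wb$ are equal to this $u$.

\paragraph{Final bound.}
Suppose that two coordinates equal $u$. Let $\wb(t)$ be obtained by replacing them
with $u+t$ and $u-t$. For small $t>0$,
\[
\frac{d}{dt}\,p(\wb(t))=h_{\wb(t)}(u+t)-h_{\wb(t)}(u-t)<0,
\]
which contradicts minimality. We may therefore assume that $w_1=1$ and that all
other coordinates are negative. The variable $T=\sum_{i\ge2}|w_i|g_i^2$ has mean
one. The function $F(t)=\PP(g_1^2>t)$ is convex on $[0,\infty)$, since the
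$\chi_1^2$ density decreases. Jensen's inequality gives
$p(\wb)=\E F(T)\ge F(1)=c_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Suppose that eqn.~\eqref{eq:pcp} fails for some $\Xb$. Then one of the matrices
\[
\Xb^\ts\Ab^\ts(\Wb^\ts\Wb-b\Ib)\Ab\Xb,\qquad
\Xb^\ts\Ab^\ts(a\Ib-\Wb^\ts\Wb)\Ab\Xb
\]
has positive trace (the second one if $b=\infty$). Call it $\Hb$.

The $k\times(k+1)$ matrix $\Xb_\perp^\ts\Gb$ has a unit null vector $\vb$, which we
choose as a measurable function of that matrix. Since $\Xb^\ts\Gb$ is Gaussian and
independent of $\Xb_\perp^\ts\Gb$, the vector $\gb=\Xb^\ts\Gb\vb$ is Gaussian in
$\R^{d-k}$. Moreover $\Gb\vb=\Xb\gb$, so $\yb=\Ab\Xb\gb$ belongs to
$\range(\Ab\Gb)$. If $\gb^\ts\Hb\gb>0$, then $\yb$ violates one of the embedding
inequalities. By Lemma~\ref{lem:quad}, this has probability at least $c_*$,
contrary to eqn.~\eqref{eq:test}.
\end{proof}

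\subsection{An Averaged Characteristic Polynomial}

The leverage scores of $\Ab\Gb$ vary with $\Gb$, which makes eqn.~\eqref{eq:test}
inconvenient for row sampling. We therefore also use an averaged form of the
test. Define
\begin{equation}\label{eq:chi}
\Hb(z)=\Ab^\ts(z\Ib-\Wb^\ts\Wb)\Ab,\qquad
\chi(z)=\frac{e_m(\Hb(z))}{e_m(\Mb)}.
\end{equation}
The polynomial $\chi$ is monic of degree $m$. For Gaussian
$\Gb\in\R^{d\times m}$ and symmetric $\Hb$, the Cauchy--Binet formula gives
$\E\det(\Gb^\ts\Hb\Gb)=m!\,e_m(\Hb)$. Thus $\chi$ is the characteristic polynomial
of $\Wb^\ts\Wb$ compressed to $\range(\Ab\Gb)$, averaged with weight
$\det(\Gb^\ts\Mb\Gb)$.

\begin{theorem}\label{thm:poly}
All roots of $\chi$ are real. If they lie in $[a,b]$, then $\Wb$ preserves the
rank-$k$ costs of $\Ab$ within $[a,b]$.
\end{theorem}

The roots respond to the addition of a row in the same way as the eigenvalues of
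an $m\times m$ matrix. The next lemma makes this precise, and it drives both the
proof and the applications.

\begin{lemma}\label{lem:update}
Let $1\le q\le r$. The polynomial $e_q(\Hb(z))$ has degree $q$ and real roots
$\mu_1,\dots,\mu_q$. For every $\yb\in\R^d$ there are $c_1,\dots,c_q\ge0$ such
that, identically in $z$ and $t$,
\begin{equation}\label{eq:update}
e_q\big(\Hb(z)+t\yb\yb^\ts\big)=e_q(\Hb(z))\Big(1+t\sum_{j=1}^q\frac{c_j}{z-\mu_j}\Big).
\end{equation}
We may take $c_j=c_l$ whenever $\mu_j=\mu_l$.
\end{lemma}

\begin{proof}
Let $\Zb$ be a complex symmetric matrix of order $N\ge q$ whose imaginary part is
positive definite. Its eigenvalues lie in the open upper half-plane, so the roots
of $\det(x\Ib+\Zb)$ lie in the open lower half-plane. By Gauss--Lucas, so do the
roots of its $(N-q)$-th derivative. Evaluating that derivative at zero shows that
$e_q(\Zb)\ne0$.

For $\operatorname{Im}z>0$, apply this to $\Hb(z)$ restricted to the row space of
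$\Ab$. The real polynomial $e_q(\Hb(z))$, whose coefficient of $z^q$ is
$e_q(\Mb)>0$, therefore has only real roots. For $\operatorname{Im}z>0$ and
$\operatorname{Im}t>0$, apply it to $\Hb(z)+t\yb\yb^\ts$ restricted to the span
of the row space and $\yb$. The left side of eqn.~\eqref{eq:update} is then
nonzero.

By eqn.~\eqref{eq:affine}, that left side equals $e_q(\Hb(z))(1+t\rho(z))$ for a
real rational function $\rho$ that vanishes at infinity. We must have
$\operatorname{Im}\rho(z)\le0$ when $\operatorname{Im}z>0$, since otherwise
$t=-1/\rho(z)$ would give a zero. Near a pole $\mu$, we have
$\rho(z)\sim c(z-\mu)^{-l}$ for some real $c\neq0$, and the sign condition forces
$l=1$ and $c>0$. Expand $\rho$ in partial fractions, and divide each residue
equally among the copies of its root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
If $r\le k$, then $\chi$ is the characteristic polynomial of
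$\Ub^\ts\Wb^\ts\Wb\Ub$. The hypothesis says that $\Wb$ embeds $\range(\Ab)$, which
suffices.

Now let $r>k$, so that $m=k+1$. Fix $\Xb$, and let $\yb_1,\dots,\yb_k$ be the
columns of $\Xb_\perp$. For $0\le j\le k$, put
\[
\Qb_j=\Ib-\sum_{i\le j}\yb_i\yb_i^\ts,\qquad
\psi_j(z)=e_{m-j}\big(\Qb_j\Hb(z)\Qb_j\big).
\]
The matrix $\Ab\Qb_j$ has rank at least $m-j$. Lemma~\ref{lem:update}, applied to
it, shows that $\psi_j$ is real-rooted of degree $m-j$. For $j<k$,
eqns.~\eqref{eq:affine} and~\eqref{eq:update} give
$\psi_{j+1}(z)=\psi_j(z)\sum_lc_l/(z-\mu_l)$, where the $\mu_l$ are the roots of
$\psi_j$ and the $c_l\ge0$ are not all zero. If all $\mu_l$ lie in $[a,b]$, this
expression has no real zero outside $[a,b]$. Since $\psi_0$ is a multiple of
$\chi$, induction places the root of
\[
\psi_k(z)=z\|\Ab\Xb\|_F^2-\|\Wb\Ab\Xb\|_F^2
\]
in $[a,b]$. This is eqn.~\eqref{eq:pcp}.
\end{proof}

\section{Satisfying the Conditions of Theorems~\ref{thm:test} and~\ref{thm:poly}}
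\label{sec:satisfy}

\subsection{Oblivious Sketches}

Fix $k$, the interval $[a,b]$, and a distribution for $\Wb\in\R^{s\times n}$. Its
two worst-case failure probabilities are
\begin{align*}
\demb&=\sup_{\dim L\le k+1}\PP\big(\Wb\text{ does not embed }L\text{ within }[a,b]\big),\\
\dcost&=\sup_{d>k,\ \Ab\in\R^{n\times d}}
\PP\big(\Wb\text{ does not preserve the rank-$k$ costs of }\Ab\text{ within }[a,b]\big).
\end{align*}

\begin{theorem}\label{thm:oblivious}
Every distribution satisfies
\[
\demb\le\dcost\le\demb/c_*.
\]
For each $k\ge1$ and $0\le a<b<\infty$, the factor $1/c_*=3.15\ldots$ is the
smallest one that is valid for all dimensions $s,n$ and all distributions.
\end{theorem}

\begin{proof}
For the first inequality, take $d=k+1$ and $\range(\Ab)=L$. For the second, fix
$\Ab$, and draw the matrix $\Gb$ of Theorem~\ref{thm:test} independently of $\Wb$.
Let $\mathcal E$ be the event that $\Wb$ does not embed $\range(\Ab\Gb)$.
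Conditioning on $\Gb$ gives $\PP(\mathcal E)\le\demb$. Conditioning on $\Wb$ and
using Theorem~\ref{thm:test} gives
\[
\PP(\mathcal E)\ge c_*\,\PP(\Wb\text{ does not preserve the rank-$k$ costs of }\Ab).
\]

\paragraph{Optimality.}
Our examples are square matrices, with $s=n=N+k$. Let $\theta=1/(N+1)$ and
$K\ge1$. For a Haar-distributed orthogonal matrix $\Ob$, put
\[
\Db=\diag\big(1-\theta,\underbrace{-\theta,\dots,-\theta}_{N-1},
\underbrace{-K,\dots,-K}_{k}\big),\qquad
\Wb=\Big(b\Ib+\frac{b-a}{K}\,\Ob\Db\Ob^\ts\Big)^{1/2}.
\]
Take $\Ab=\Ib$, and let $\Xb$ consist of the first $N$ columns of $\Ob$. Since
$1-N\theta>0$, we have $\|\Wb\Xb\|_F^2>bN$. Hence $\dcost=1$.

On the other hand, $\Wb^\ts\Wb\succeq a\Ib$. Thus $\demb$ is the probability that
the quadratic form of $\Db$ is positive somewhere on a uniformly random
$(k+1)$-dimensional subspace. Almost surely, this subspace meets
$\R^N\times\{\mathbf 0\}$ in a line, which is spanned by a uniformly random unit
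vector $\mathbf x\in\R^N$. If $x_1^2<\theta$, the form is negative on that line.
By compactness, it is then negative definite on the whole subspace for all large
$K$. It follows that
\[
\limsup_{K\to\infty}\demb\le\PP\big((N+1)x_1^2\ge1\big),
\]
and the right side tends to $c_*$ as $N\to\infty$. Mixing this distribution with
the constant matrix $\sqrt b\,\Ib$ gives the same ratio for arbitrarily small
failure probabilities.
\end{proof}

Every theorem about oblivious subspace embeddings is therefore a theorem about
projection costs. We record three instances.

\begin{corollary}\label{cor:examples}
Fix $\Ab\in\R^{n\times d}$ and $1\le k<d$.
\begin{enumerate}
\item Let $\Wb$ have independent $N(0,1/s)$ entries, and let $t>0$. With
probability at least $1-6.31\,e^{-t^2/2}$, every $\Xb$ in
Definition~\ref{def:main} satisfies
\[
\big|\,\|\Wb\Ab\Xb\|_F-\|\Ab\Xb\|_F\big|\le\frac{\sqrt{k+1}+t}{\sqrt s}\,\|\Ab\Xb\|_F.
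\]
\item A CountSketch matrix with $s\ge3.16\,(k+1)(k+2)/(\delta\ve^2)$ rows preserves
the rank-$k$ costs of $\Ab$ with error $\ve$, with probability at least $1-\delta$.
\item Suppose that $\E\,\Wb^\ts\Wb=\Ib$ and that $\demb\le\delta$ for the interval
$[a,\infty]$, where $a>0$. Let $\Omega$ be a fixed compact set of rank-$k$
orthogonal projections, and let $\widetilde\Pb$ minimize the sketched cost over
$\Omega$. For $\gamma>0$, with probability at least $1-3.16\,\delta-\gamma$,
\[
\|\Ab-\Ab\widetilde\Pb\|_F^2\le\frac1{a\gamma}\min_{\Pb\in\Omega}\|\Ab-\Ab\Pb\|_F^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:oblivious} in each case. For the first part, the
singular values of an $s\times(k+1)$ Gaussian matrix lie within $\sqrt{k+1}+t$ of
$\sqrt s$, except with probability $2e^{-t^2/2}$~\cite[Theorem~II.13]{DS}. For the
second, CountSketch has $\demb\le(k+1)(k+2)/(s\ve^2)$ for error $\ve$~\cite{NN}.
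For the third, use the lower bound in eqn.~\eqref{eq:pcp} at $\widetilde\Pb$, and
Markov's inequality for the sketched cost of a fixed optimal projection.
\end{proof}

The first part shows that $(4+o(1))k/\ve^2$ Gaussian rows suffice as $k\to\infty$
and $\ve\to0$, at any fixed failure probability. The third part applies to the
oblivious subspace injections of~\cite{CEMT}. These need not have any upper
distortion bound, and so need not satisfy the conditions of~\cite{CYD}.

\subsection{Independent Row Sampling}

Given probabilities $p_1,\dots,p_n$, draw the $s$ rows of $\Wb$ independently. Each
equals the $i$-th standard basis vector times $(sp_i)^{-1/2}$ with probability
$p_i$. The scores suited to Theorem~\ref{thm:poly} are
\begin{equation}\label{eq:tau}
\tau_i=1-\frac{e_m(\Mb-\ab_i\ab_i^\ts)}{e_m(\Mb)}
=\sum_{j=1}^r\pi_j\Ub_{ij}^2,\qquad
\pi_j=\frac{\sigma_j^2\,e_{m-1}\big((\sigma_l^2)_{l\ne j}\big)}{e_m(\Mb)}.
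\end{equation}
The second formula holds because $e_m$ is affine along rank-one directions, and
its gradient at $\Mb$ is diagonal in an eigenbasis of $\Mb$. By Cauchy--Binet,
$\tau_i$ is the probability that row $i$ belongs to a set of $m$ rows drawn with
probability proportional to its squared volume. In particular, $\sum_i\tau_i=m$.
When $r\le k+1$, these are the ordinary leverage scores.

\begin{theorem}\label{thm:sampling}
Suppose that $p_i\ge\beta\tau_i/m$ for all $i$, where $\beta\in(0,1]$. If
\[
s\ge2\Big(1+\frac\ve3\Big)\frac{m}{\beta\ve^2}\ln\frac{2m}{\delta},
\]
then $\Wb$ preserves the rank-$k$ costs of $\Ab$ with error $\ve$, with
probability at least $1-\delta$.
\end{theorem}

\begin{proof}
We add the rows of $\Wb$ one at a time and run the argument of Ahlswede and
Winter~\cite{AW} on the roots $\mu_1,\dots,\mu_m$ of $\chi$. Initially
$\chi(z)=z^m$.

\paragraph{The effect of one row.}
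Condition on the rows drawn so far. Let $c_{ij}$ be the coefficients in
eqn.~\eqref{eq:update} for $q=m$ and $\yb=\ab_i$. We claim that
\begin{equation}\label{eq:sums}
\sum_jc_{ij}=\tau_i,\qquad\sum_ic_{ij}=1.
\end{equation}
For the first identity, put $t=-z$ in eqn.~\eqref{eq:update} and let
$z\to\infty$. For the second, note that $\Hb'(z)=\sum_i\ab_i\ab_i^\ts$. The chain
rule gives $\chi'(z)/\chi(z)=\sum_{i,j}c_{ij}/(z-\mu_j)$, and we compare residues.

Drawing index $i$ subtracts $\ab_i\ab_i^\ts/(sp_i)$ from $\Hb(z)$. By
eqn.~\eqref{eq:update}, the new $\chi$ is the characteristic polynomial of
$\Lam+\vb\vb^\ts$, where $\Lam=\diag(\mu_1,\dots,\mu_m)$ and
$v_j=\sqrt{c_{ij}/(sp_i)}$. Indices with $p_i=0$ have $c_{ij}=0$ for all $j$. Hence
eqn.~\eqref{eq:sums} gives
\[
\|\vb\|_2^2\le R:=\frac m{\beta s},\qquad\E\,v_j^2=\frac1s.
\]

\paragraph{Bounding the roots.}
For real $\theta$, put $\gamma=(e^{\theta R}-1)/R$. Convexity of the exponential
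gives $e^{\theta\vb\vb^\ts}\preceq\Ib+\gamma\vb\vb^\ts$. By Golden--Thompson,
\[
\E\tr e^{\theta(\Lam+\vb\vb^\ts)}\le\sum_je^{\theta\mu_j}\big(1+\gamma\,\E v_j^2\big)
\le e^{\gamma/s}\tr e^{\theta\Lam}.
\]
After $s$ draws, we thus have $\E\sum_je^{\theta\mu_j}\le me^{\gamma}$. Markov's
inequality with $\theta=R^{-1}\ln(1\pm\ve)$ bounds the probability of a root
beyond $1\pm\ve$ by
\[
m\exp\Big(-\frac{(1\pm\ve)\ln(1\pm\ve)\mp\ve}{R}\Big)
\le m\exp\Big(-\frac{\ve^2}{2R(1+\ve/3)}\Big)\le\frac\delta2.
\]
Theorem~\ref{thm:poly} completes the proof.
\end{proof}

The two distributions studied in~\cite{CYD} are special cases. For $r>k$, let
$\Ab_k$ be the truncated SVD of rank $k$, let $\lambda=\|\Ab-\Ab_k\|_F^2/k$, and let
$\tau_i^\lambda=\sum_j\Ub_{ij}^2\,\sigma_j^2/(\sigma_j^2+\lambda)$ be the ridge
leverage scores.

\begin{corollary}\label{cor:ridge}
If $r>k$, Theorem~\ref{thm:sampling} applies with $\beta=1/2$ to both
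\[
p_i=\frac1{2k}\Big(\sum_{j\le k}\Ub_{ij}^2+\frac1\lambda\sum_{j>k}\sigma_j^2\Ub_{ij}^2\Big)
\qquad\text{and}\qquad
p_i=\frac{\tau_i^\lambda}{\sum_l\tau_l^\lambda}.
\]
\end{corollary}

\begin{proof}
The first distribution satisfies $p_i\ge\tau_i^\lambda/(2k)$, term by term. Summing
over $i$ shows that $\sum_l\tau^\lambda_l\le2k$, so the second does too. It
remains to prove that $\tau_i/(k+1)\le\tau_i^\lambda/k$. Fix $j$ and let
$x=(\sigma_l^2)_{l\ne j}$. With $I$ ranging over the $k$-subsets of the indices of
$x$,
\[
(k+1)\,e_{k+1}(x)=\sum_I\Big(\prod_{l\in I}x_l\Big)\sum_{l\notin I}x_l
\ge e_k(x)\,(k\lambda-\sigma_j^2).
\]
Therefore
\[
\pi_j=\frac{\sigma_j^2}{\sigma_j^2+e_{k+1}(x)/e_k(x)}
\le\frac{k+1}{k}\cdot\frac{\sigma_j^2}{\sigma_j^2+\lambda}.\qedhere
\]
\end{proof}

Thus $4(1+\ve/3)(k+1)\ve^{-2}\ln(2(k+1)/\delta)$ rows suffice for either
distribution. For a final error of $\ve$, the bounds in~\cite{CYD} require at least
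$\ve^{-2}\max\{100k\ln(16(k+1)/\delta),\,200k/\delta\}$ rows. The order
$k\ve^{-2}\log(k/\delta)$ was already known~\cite{CEMMP,CMM}, so the gain over
those works is in the constant. In the online model, the gain is asymptotic.

\subsection{Online Row Sampling}

Now the rows of $\Ab$ arrive in order. Each must irrevocably receive a weight
$\omega_i\ge0$ before the next one is seen. We put $\Wb=\diag(\sqrt{\omega_i})$, and
row $i$ is \emph{kept} if $\omega_i>0$. The algorithm below maintains the matrices
$\Hb^+=\Hb(1+\ve)$ and $\Hb^-=-\Hb(1-\ve)$ of the current prefix, in the notation
of eqn.~\eqref{eq:chi}. Like the barrier method of~\cite{CMP}, it uses $O(d^2)$
words of working memory. Its purpose is to minimize the number of kept rows.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (online sampling). Start with $\Hb^+=\Hb^-=\mathbf 0$ and
$q=0$. Discard zero rows. For every other row $\ab^\ts$:
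\begin{enumerate}
\item If $q\le k$ and $\ab$ is outside the span of the earlier rows, set
$\omega=1$ and increase $q$ by one. We call this a \emph{rank step}.
\item Otherwise, compute
\[
\ell^\pm=\frac{e_q(\Hb^\pm+\ab\ab^\ts)}{e_q(\Hb^\pm)}-1,\qquad
p=\min\Big\{1,\ \frac2\ve\max(\ell^+,\ell^-)\Big\}.
\]
Set $\omega=1/p$ with probability $p$, and $\omega=0$ otherwise.
\item Add $\big(\ve\pm(1-\omega)\big)\ab\ab^\ts$ to $\Hb^\pm$.
\end{enumerate}}}
\medskip

There are exactly $m$ rank steps. Let $\Ab_0\in\R^{m\times d}$ consist of their
rows, that is, of the first $m$ linearly independent rows of $\Ab$.

\begin{theorem}\label{thm:online}
With probability one, Algorithm~1 preserves the rank-$k$ costs of every prefix of
$\Ab$ with error $\ve$. The expected number of kept rows is at most
\begin{equation}\label{eq:online}
m+\frac8{\ve^2}\ln\frac{e_m(\Ab^\ts\Ab)}{\det(\Ab_0\Ab_0^\ts)}.
\end{equation}
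\end{theorem}

Since $e_m(\Ab^\ts\Ab)\le\|\Ab\|_F^{2m}$, the bound has two simple consequences.
First, if the entries of $\Ab$ are integers of magnitude at most $\Delta$, the
determinant is at least one. We then keep $O(k\ve^{-2}\log(nd\Delta))$ rows in
expectation, with no assumption on conditioning. Second, let $\kappa$ be
$\|\Ab\|_2$ divided by the smallest nonzero singular value of any prefix. The
determinant is the product of the squared distances from each row of $\Ab_0$ to
the span of the earlier rows. Each distance is at least $\|\Ab\|_2/\kappa$, so the
bound is also $O(k\ve^{-2}\log(2n\kappa))$. For $\kappa=n^{O(1)}$, this removes two
logarithmic factors from the bound of~\cite{BDM}.

\begin{proof}
At all times, $q$ is the minimum of $k+1$ and the rank of the prefix. Until the
final bound, $\Mb$ and $\chi$ refer to the current prefix. We show by induction
that the roots $\mu_1,\dots,\mu_q$ of $\chi$ lie in the open interval
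$(1-\ve,1+\ve)$. By Theorem~\ref{thm:poly}, this proves correctness. It also gives
\begin{equation}\label{eq:barriers}
e_q(\Hb^\pm)=e_q(\Mb)\prod_{j=1}^q\big(\ve\pm(1-\mu_j)\big)>0.
\end{equation}
To count the kept rows we use the following potential, which starts at zero:
\[
\Phi=\ln\big(\ve^{-2q}\,e_q(\Hb^+)\,e_q(\Hb^-)\big).
\]

\paragraph{Rank steps.}
Both before and after a rank step, $q$ equals the rank of the prefix. The
invariant then says that $\Hb^+$ and $\Hb^-$ are positive definite on the row
space. Adding $\ve\ab\ab^\ts$ makes them positive definite on the enlarged row
space. If $\eta$ is the distance from $\ab$ to the old row space, then, with the
old value of $q$,
\[
e_{q+1}(\Hb^\pm+\ve\ab\ab^\ts)=\ve\eta^2\,e_q(\Hb^\pm).
\]
The rank steps therefore change $\Phi$ by $2\ln\det(\Ab_0\Ab_0^\ts)$ in total.

\paragraph{Other steps preserve the invariant.}
Lemma~\ref{lem:update} with $\yb=\ab$ gives
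\[
\ell^\pm=\sum_j\frac{c_j}{\ve\pm(1-\mu_j)}.
\]
The $c_j$ are not all zero, by eqn.~\eqref{eq:affine}, because the compression of
$\Mb$ to $\ab^\perp$ has rank at least $q-1$. Thus $\ell^\pm>0$ and $p>0$. The step
multiplies $e_q(\Hb^\pm)$ by $1+x^\pm$, where
\[
x^\pm=\ell^\pm\big(\ve\pm(1-\omega)\big).
\]
If $p=1$, then $x^\pm>0$. If $p<1$, then $|1-\omega|\le1/p$, and so
$x^\pm\ge-\ell^\pm/p\ge-\ve/2$.

Now append $\sqrt u\,\ab^\ts$ in place of $\ab^\ts$, with the same weight $\omega$,
and let $u$ increase from zero to one. The polynomial $\chi$ stays monic and
real-rooted of degree $q$, and its roots move continuously. Its values at
$1\pm\ve$ are nonzero multiples of $1+ux^\pm>0$. Hence no root leaves
$(1-\ve,1+\ve)$.

\paragraph{Other steps raise the potential on average.}
We claim that the conditional expectation of the increase in $\Phi$ is at least
$\ve^2p/4$. If $p=1$, then $\max(\ell^+,\ell^-)\ge\ve/2$, so the increase is at
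least $\ln(1+\ve^2/2)\ge\ve^2/4$. If $p<1$, then
\[
\E\,x^\pm=\ve\ell^\pm,\qquad
\E\,(x^\pm)^2=(\ell^\pm)^2\Big(\ve^2+\frac1p-1\Big)\le\frac{(\ell^\pm)^2}{p}
\le\frac{\ve\ell^\pm}2.
\]
Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the expected increase is at least
$\ve(\ell^++\ell^-)/2\ge\ve^2p/4$.

\paragraph{Final bound.}
Each product $(\ve+(1-\mu_j))(\ve-(1-\mu_j))$ is at most $\ve^2$. By
eqn.~\eqref{eq:barriers}, the final potential is therefore at most
$2\ln e_m(\Ab^\ts\Ab)$. Summing over all steps, we obtain
\[
2\ln\det(\Ab_0\Ab_0^\ts)+\frac{\ve^2}4\,
\E\big[\text{number of rows kept outside the rank steps}\big]
\le2\ln e_m(\Ab^\ts\Ab).
\]
This proves eqn.~\eqref{eq:online}.
\end{proof}

\paragraph{Optimality.}
The repetition argument of~\cite{CMP} gives a matching lower bound, already for
$d=k+1$. Let $k^{-1/2}\le\ve\le1/4$. Let $\Bb$ be the signed edge--vertex incidence
matrix of the complete graph on $k+2$ vertices, with one column removed. A
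weighted subset of its rows that embeds $\range(\Bb)$ with error $2\ve$ has
$\Omega(k/\ve^2)$ rows~\cite{BSS,Bartel}.

Present the blocks $\Bb,2\Bb,\dots,2^T\Bb$, and suppose that every prefix is
preserved with error $\ve$. Subtract the guarantees for the prefixes that end just
before and just after the block $2^t\Bb$. Their Gram matrices sum to at most
$\frac53\,4^t\Bb^\ts\Bb$. Hence the rows kept from this block alone form an
embedding with error $2\ve$, and $\Omega(Tk/\ve^2)$ rows are kept in total. For
$T\ge\log k$, we have $\log(nd\Delta)=O(T)$, so this matches
Theorem~\ref{thm:online} up to a constant factor. Taking $T=\lceil\log k\rceil$
gives $\Omega(k\ve^{-2}\log n)$ rows with $\kappa=n^{O(1)}$.

\section{Conclusion}

An oblivious sketch preserves rank-$k$ projection costs exactly as accurately as
it embeds subspaces of dimension $k+1$. The only price is a factor of at most
$1/c_*$ in the failure probability. For independent and online row sampling, the
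guarantees of dimension $k+1$ carry over through one real-rooted polynomial.

Two questions remain. The examples showing that $1/c_*$ is optimal are square,
and we do not know whether a smaller factor holds for Gaussian sketches, or for
all sketches with $s\ll n$. It would also be useful to attain the bound of
eqn.~\eqref{eq:online} with working memory proportional to the size of the sketch.

\end{document}
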